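# Optimal Dimension-Free Error Bounds for Linear Prediction of Nonlinear Systems Based on Logarithmic Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**—This note determines the smallest error bound that can be guaranteed for linear prediction of a contracting nonlinear system with an additive input, when the bound depends only on two logarithmic-norm bounds and a bound on the variation of the Jacobian. For arbitrary norms, the optimal constant has a closed form and is achieved by truncating the impulse response of the linearization. For quadratic norms, it is the value of a planar optimal control problem, which is solved explicitly on a stated parameter range. Examples of growing dimension show that neither constant can be lowered by polynomial predictors of any fixed degree, even if they are fitted to the plant.

**Index Terms**—Reference governors; Nonlinear systems; Logarithmic norms; Lower bounds

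## I. Introduction

A reference governor (RG) enforces constraints on a pre-stabilized system by predicting its response to a candidate reference [1]. A prediction that is linear in the reference allows the RG to be implemented as a quadratic program (QP). The constraints must then be tightened by a bound on the prediction error, and this bound limits the steps that the RG can take.

In this note, we determine the best such bound for the system

$$\dot x(t)=f(x(t),v)+w(t),\qquad x(0)=x_0\in\mathbb R^n, \tag{1}$$

where $v$ is a constant reference and $\|w(t)\|\le w_{\max}$. Coordinates are centered at the current equilibrium, so $f(0,0)=0$. Let $A=f_x(0,0)$ and $B=f_v(0,0)$, and let $\mu$ be the logarithmic norm induced by $\|\cdot\|$. Our assumptions are:

*(A1)* The function $f$ is continuously differentiable and, for all $x$,

$$\mu(A)\le-a,\qquad \mu(f_x(x,0))\le-c,\qquad \|f_x(x,0)-A\|\le\eta .$$

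*(A2)* $\|B\|\le b$ and $\|f_v(x,v)-B\|\le\eta_v$ for all $x$ and $v$.

Here $c,\eta>0$ and $\delta:=a-c\in[0,\eta]$. The range of $\delta$ is no restriction, since $a$ can always be raised to $c$, and $c$ to $a-\eta$.

Let $\rho=b\|v\|+w_{\max}$. Li, Kolmanovsky, and Girard [2, Proposition 2] proved that, if $\|x_0\|\le\rho/a$, the response of (1) differs from that of its linearization by at most

$$\Gamma_0\,\rho+\frac{\eta_v}{c}\|v\|,\qquad \Gamma_0:=\frac{\eta}{ac}. \tag{2}$$

They built a QP-based RG on this bound. In their notation, $c=-\mu_e$, $\eta=\eta_x$, and $\Gamma_0=\Gamma_w$.

Estimates of this type go back to Desoer and Haneda [3]. Margaliot and Coogan [4] used them to compare a contractive system with a simpler one, and gave scalar examples of tightness for prescribed approximating systems. The distance from one given plant to its best linear model is studied as a nonlinearity measure in [5]–[7]. To our knowledge, the worst case of this distance under (A1) has not been determined.

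We ask how far $\Gamma_0$ can be reduced when the prediction model may be chosen freely. The answer has three parts:

1) For arbitrary norms, $\Gamma_0$ can be replaced by

$$\Gamma_*=\frac{\eta}{ac}\left[1-\Big(1-\frac{\delta}{\eta}\Big)^{a/\delta}\right], \tag{3}$$

where the power means $e^{-a/\eta}$ if $\delta=0$.

2) For quadratic norms, it can be replaced by the value $\Gamma_2$ of a planar optimal control problem. If $\eta^2\ge a\delta$, then

$$\Gamma_2=\frac{\omega\,\big(c+\omega e^{-\pi c/(2\omega)}\big)}{c\,(c^2+\omega^2)},\qquad \omega:=\sqrt{\eta^2-\delta^2}. \tag{4}$$

3) Both constants are optimal among bounds that do not depend on $n$. For every $\epsilon>0$ and $D\ge1$, there is a plant on which every polynomial predictor of degree at most $D$ has error at least $\Gamma_*-\epsilon$ (respectively $\Gamma_2-\epsilon$) for inputs of unit size. The plant has $O(D)$ states, with an implied constant depending on $a,c,\eta,\epsilon$.

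In particular, (2) is optimal over arbitrary norms exactly when $\delta=\eta$. Both new constants stay below $1/c$, whereas $\Gamma_0$ is unbounded in $\eta$.

Several ingredients are borrowed. The reduction to the complex plane is in the spirit of scaled relative graphs [8]. The lower bounds use the two-point argument of optimal recovery [9], the resistance of parity to low-degree polynomials [10], and the dimension argument for sign patterns in [11].

## II. Preliminaries

### A. Predictors and error

Except in Corollary 1, we write $f(x)$ for $f(x,0)$ and consider

$$\dot x=f(x)+u(t), \tag{5}$$

with $u$ measurable and bounded. This is (1) with $\eta_v=0$ and $u=Bv+w$.

A *predictor* is a family of maps $P_t(x_0,u)\in\mathbb R^n$, $t\ge0$. It has *degree at most $D$* if each $P_t$ is a polynomial of degree at most $D$ on every finite-dimensional space of pairs $(x_0,u)$. Degree one includes time-varying affine models of any order that are initialized affinely in $x_0$. Higher degrees include truncated Volterra series. The error of $P$ is

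$$E(f,P):=\sup\big\{\|x(t)-P_t(x_0,u)\| : t\ge0,\ \|x_0\|\le 1/a,\ \|u(\cdot)\|\le1\big\}.$$

The unit input size is only a normalization, because (A1) is preserved when $f(x)$ is replaced by $f(\rho x)/\rho$.

Our upper bounds use the linearization with two scalar weights:

$$P_t(x_0,u)=\nu(t)e^{At}x_0+\int_0^t\lambda(\tau)e^{A\tau}u(t-\tau)\,d\tau. \tag{6}$$

The predictor of [2] has $\lambda=\nu=1$.

### B. Logarithmic norm

We use the following standard properties of $\mu(F)=\lim_{h\to0^+}(\|I+hF\|-1)/h$; see [3], [12]. It is sublinear, and $\mu(F)\le\|F+sI\|-s$ for real $s$. If $\mu(F(t))\le-c$ for all $t$, the transition matrix of $F$ satisfies $\|\Phi(t,s)\|\le e^{-c(t-s)}$ for $t\ge s$.

Consequently, under (A1), solutions of (5) with a constant input converge to a unique equilibrium. Also, changing the input by at most $\epsilon$ changes the solution by at most $\epsilon/c$.

Along a solution, $f(x(t))=J(t)x(t)$ with $J(t)=\int_0^1f_x(sx(t))\,ds$, and

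$$\mu(J(t))\le-c,\qquad\|J(t)-A\|\le\eta. \tag{7}$$

Let $\Phi$ be the transition matrix of $J$. The error of (6) at time $t$ is then

$$\big(\Phi(t,0)-\nu(t)e^{At}\big)x_0+\int_0^t\big(\Phi(t,t-\tau)-\lambda(\tau)e^{A\tau}\big)u(t-\tau)\,d\tau. \tag{8}$$

## III. Optimal error bound for arbitrary norms

Let $\beta(t)=\eta\int_0^te^{-\delta s}ds$, and define $T_*\in(0,\infty]$ by $\beta(T_*)=1$. Then (3) reads $\Gamma_*=\Gamma_0(1-e^{-aT_*})$.

*Proposition 1:* Suppose that (A1) holds in some norm. Let $\lambda=\nu=1$ on $[0,T_*)$ and $\lambda=\nu=0$ afterwards. Then (6) satisfies $E(f,P)\le\Gamma_*$. The same bound holds for all $\|x_0\|\le1/c$.

*Proof:* By variation of constants and (7),

$$\|\Phi(t,t-\tau)-e^{A\tau}\|\le\int_0^\tau e^{-as}\,\eta\, e^{-c(\tau-s)}ds=e^{-c\tau}\beta(\tau).$$

Also $\|\Phi(t,t-\tau)\|\le e^{-c\tau}$. Hence, with $k(\tau)=e^{-c\tau}\min(\beta(\tau),1)$, the norm of (8) is at most $k(t)/c+\int_0^tk$.

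Since $e^{c\tau}k(\tau)$ is nondecreasing, $k(t)/c\le\int_t^\infty k$. Finally,

$$\int_0^\infty k=\eta\int_0^{T_*}e^{-\delta s}\,\frac{e^{-cs}}{c}\,ds=\Gamma_*.\qquad\blacksquare$$

*Proposition 2:* For every $\epsilon>0$ there is an integer $N$ with the following property. For every $D\ge1$, there are a polyhedral norm on $\mathbb R^{N+D+1}$ and a smooth $f$ satisfying (A1) such that $E(f,P)\ge\Gamma_*-\epsilon$ for all $P$ of degree at most $D$. Only $x_0=0$ and constant inputs are needed.

*Proof:* *1) The system.* Let $m=D+1$, and let $|\cdot|$ be the maximum norm on $\mathbb R^m$. For $\sigma\in\{\pm1\}^m$, write $\operatorname{par}(\sigma)=\sigma_1\cdots\sigma_m$. Given $\theta>0$, consider

$$q\mapsto\operatorname{sgn}(q_1\cdots q_m)\max\big(\min_i|q_i|-2\theta,\,0\big).$$

This function is 1-Lipschitz on each orthant and vanishes on the boundaries of the orthants, so it is 1-Lipschitz on $\mathbb R^m$. Mollify it over $\{|q|\le\theta\}$. The result is a smooth 1-Lipschitz function $g$ that vanishes near $0$ and satisfies

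$$|g(s\sigma)-s\operatorname{par}(\sigma)|\le3\theta\qquad(s\ge0).$$

Applying the scalar version of this construction to each coordinate gives a smooth 1-Lipschitz map $h$ that vanishes near $0$ and satisfies $|h(q)-q|\le3\theta$.

Fix $T\in(0,T_*)$ and put $L=N/T$. The state is $x=(y_0,\dots,y_{N-1},q)$, with the convention $y_N=0$, and the unforced dynamics are

$$\dot y_j=-(a+L)y_j+Ly_{j+1}+\eta g(q),\qquad \dot q=-aq+\delta h(q). \tag{9}$$

*2) The norm.* Let $\alpha_0=1$, $\beta_0=0$, and

$$\alpha_{j+1}=\frac{L\alpha_j}{L+\delta},\qquad\beta_{j+1}=\beta_j+\frac{\eta\alpha_j}{L+\delta}.$$

By induction, $\eta\alpha_j+\delta\beta_j=\eta$. If $\delta>0$, this identity and $\alpha_N\ge e^{-\delta T}$ give $\beta_N\le\beta(T)<1$. If $\delta=0$, then $\beta_N=\beta(T)<1$ directly. Define

$$\ell_{ij}(x)=\alpha_i|y_j|+\beta_i|q|,\qquad \|x\|=\max\Big\{|q|,\ \max_{0\le i\le j<N}\ell_{ij}(x)\Big\}.$$

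Note that $\ell_{iN}(x)\le|q|\le\|x\|$ for all $i\le N$.

Let $F$ be the Jacobian of (9) at any point. For $i\le j<N$ and every vector $x$,

$$\begin{aligned}
\ell_{ij}\big((A+(a+L)I)x\big)&=L\,\ell_{i,j+1}(x),\\
\ell_{ij}\big((F+(a+L)I)x\big)&\le\alpha_i(L|y_{j+1}|+\eta|q|)+\beta_i(L+\delta)|q|=(L+\delta)\,\ell_{i+1,j+1}(x),\\
\ell_{ij}\big((F-A)x\big)&\le(\eta\alpha_i+\delta\beta_i)|q|=\eta|q|.
\end{aligned}$$

The $q$-components of these three vectors have norms at most $L|q|$, $(L+\delta)|q|$, and $\delta|q|$. The three matrices therefore have norms at most $L$, $L+\delta$, and $\eta$. This proves (A1).

*3) The error.* Apply $u=(0,\dots,0,\sigma)$, which has norm one, and put $r=L/(L+a)$. The state converges to the equilibrium

$$q=\frac{\sigma}{c}+O(\theta),\qquad y_0=\frac\eta a(1-r^N)g(q)=\Gamma_0(1-r^N)\operatorname{par}(\sigma)+O(\theta).$$

At each time, the predicted value $\hat y_0$ of $y_0$ is a polynomial in $\sigma$ of degree less than $m$. Each of its monomials omits a variable, so $\operatorname{par}(\sigma)\hat y_0$ has mean zero over $\{\pm1\}^m$.

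Average $\operatorname{par}(\sigma)(y_0(t)-\hat y_0)$ over $\sigma$ and let $t\to\infty$. Since $|y_0|\le\|x\|$ for every $x$, we obtain

$$E(f,P)\ge\Gamma_0(1-r^N)-O(\theta).$$

As $N\to\infty$, $r^N\to e^{-aT}$. Choosing $T$ so that $e^{-aT}$ is close to $e^{-aT_*}$, then $N$ large and $\theta$ small, completes the proof. $\blacksquare$

The term in (2) that contains $\eta_v$ can be attained at the same time.

*Corollary 1:* (i) Suppose that (A1) and (A2) hold and $\|x_0\|\le\rho/c$. Then the solution of (1) and the predictor of Proposition 1 satisfy

$$\|x(t)-P_t(x_0,Bv+w)\|\le\Gamma_*\rho+\frac{\eta_v}{c}\|v\|. \tag{10}$$

(ii) Let $v_{\max},w_{\max}\ge0$, $D\ge1$, and $\epsilon>0$. There are norms and a system satisfying (A1) and (A2) with the following property. Every predictor of degree at most $D$ in $(x_0,v,w)$ has error at least the right side of (10) minus $\epsilon$, at some time, for $x_0=0$ and some constant inputs with $\|v\|=v_{\max}$ and $\|w\|=w_{\max}$.

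*Proof:* (i) We have $\dot x=J(t)x+Bv+w+d(t)$, where $J$ satisfies (7) and $\|d(t)\|\le\eta_v\|v\|$. The term $d$ adds at most $\eta_v\|v\|/c$ to the norm of (8).

(ii) In the construction above, put

$$d_j=\frac{1-\beta_j}{\alpha_j}=\frac{1-\beta_j}{1-\delta\beta_j/\eta}.$$

This sequence is nonnegative and nonincreasing, so $\alpha_id_j+\beta_i\le1$ for $i\le j$. It also satisfies $(L+\delta)d_j=Ld_{j+1}+\eta$.

Let $v\in(\mathbb R^m,|\cdot|)$. In (9), add $\eta_vd_jg(v)$ to $\dot y_j$ and $bv+\eta_vh(v)$ to $\dot q$. Then (A2) holds. For $v=v_{\max}\sigma$ and $w=(0,\dots,0,w_{\max}\sigma)$, the recurrence for $d_j$ shows that the equilibrium satisfies

$$\operatorname{par}(\sigma)\,y_0=\Gamma_0\rho\,(1-r^N)+\frac{\eta_vv_{\max}}{c}(1-d_Nr^N)+O(\theta).$$

As $N\to\infty$, $d_Nr^N\to(1-\beta(T))e^{-cT}$, which tends to zero as $T\to T_*$. The averaging argument now applies unchanged. $\blacksquare$

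## IV. Error bound for quadratic norms

After a linear change of coordinates, a quadratic norm is Euclidean, and we assume this in Sections IV and V. We identify $\mathbb C$ with $\mathbb R^2$ and write $\langle\cdot,\cdot\rangle$ for the real inner product.

### A. Reduction to the plane

Define

$$K=\{\zeta\in\mathbb C:\ |\zeta+a|\le\eta,\ \operatorname{Re}\zeta\le-c\},$$

$$V(z_0)=\max\Big\{\int_0^\infty|\operatorname{Im}z(t)|\,dt:\ \dot z=\zeta(t)z,\ \zeta(t)\in K,\ z(0)=z_0\Big\},\qquad\Gamma_2:=V(1), \tag{11}$$

where $\zeta(\cdot)$ is measurable. The maximum exists: since $K$ is compact and convex, the primitives of the controls form a compact set under locally uniform convergence, and $|z(t)|\le e^{-ct}|z_0|$. Let $z_*$ be a maximizer for $z_0=1$.

Put $\zeta_0=-c+\mathrm i\omega$ and $\phi_0=\arccos(\delta/\eta)$. The directions $1$ and $e^{\mathrm i\phi_0}$ are outward normals of $K$ at $\zeta_0$. Hence

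$$\max_{\zeta\in K}\langle e^{\mathrm i\phi},\zeta\rangle=\langle e^{\mathrm i\phi},\zeta_0\rangle\qquad(0\le\phi\le\phi_0). \tag{12}$$

Call two curves $(p,\hat p)$ in a Euclidean space an *admissible pair* if they start at the same unit vector and solve $\dot p=F(t)p$ and $\dot{\hat p}=\hat F(t)\hat p$, where $F,\hat F$ are bounded and measurable and

$$\mu(\hat F)\le-a,\qquad\mu(F)\le-c,\qquad\|F-\hat F\|\le\eta.$$

*Proposition 3:* Every admissible pair satisfies $\int_0^\infty\operatorname{dist}(p(t),\mathbb R\hat p(t))\,dt\le\Gamma_2$.

*Proof:* Write $p=Z_1e_1+Z_2e_2$ with $Z_1,Z_2\ge0$, where $e_1=\pm\hat p/\|\hat p\|$ and, when $Z_2>0$, $e_2$ is a unit vector orthogonal to $e_1$. Then $Z_2$ is the distance in question. The curve $Z=Z_1+\mathrm iZ_2$ is locally Lipschitz and nonzero, with $Z(0)=1$. Let $C(Z)$ be the convex cone generated by $Z$ and $\mathrm i$.

*1) $V$ has a subgradient at $Z$ that lies in $C(Z)$.* The function $V$ is convex, and $V(z)=V(\bar z)=V(-z)$.

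Moreover, $V(re^{\mathrm i\varphi})$ is nondecreasing in $\varphi\in[0,\pi/2]$. Indeed, take a path with control $\zeta(t)$ from a smaller angle. From the larger angle, apply $\operatorname{Re}\zeta(t)\in K$ until the two paths make the same angle with the real axis, and then follow the first path or its conjugate. The new path never has a smaller $|\operatorname{Im}z|$.

If $Z_1,Z_2>0$, these properties give $\operatorname{Re}\xi\ge0$ and $\langle\xi,\mathrm iZ\rangle\ge0$ for every subgradient $\xi$ at $Z$. Thus $\xi\in C(Z)$. On the boundary of the quadrant, take a limit of such subgradients.

*2) At each $t>0$ where the differential equations hold and $Z$ is differentiable,*

$$\langle\xi,\dot Z\rangle\le\max_{\zeta\in K}\langle\xi,\zeta Z\rangle\qquad\text{for all }\xi\in C(Z). \tag{13}$$

Since $\langle Z,\dot Z\rangle=\langle p,Fp\rangle\le-c|Z|^2$ and $-c\in K$, (13) holds for $\xi=Z$. If $Z_2=0$, then $\dot Z_2=0$, and the choice $\zeta=-c$ works for all $\xi\in C(Z)$.

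Suppose that $Z_2>0$, and let $G=F-\hat F$. Differentiating $Z_2=\min_s\|p-s\hat p\|$ with the minimizer held fixed gives

$$\dot Z_2=\langle e_2,\,Fp-Z_1\hat Fe_1\rangle.$$

Put $g_k=\langle e_2,Ge_k\rangle$, so that $g_1^2+g_2^2\le\eta^2$. Then $\zeta=\min(-c,-a+|g_2|)+\mathrm ig_1$ belongs to $K$, and

$$\dot Z_2=g_1Z_1+\langle e_2,Fe_2\rangle Z_2\le\operatorname{Im}(\zeta Z).$$

This is (13) for $\xi=\mathrm i$.

Next let $\xi=\kappa_1Z+\kappa_2\mathrm i\neq0$ with $\kappa_1,\kappa_2\ge0$, and let $\phi=\arg\xi-\arg Z\in[0,\pi/2]$. Since $\|\kappa_1p+\kappa_2e_2\|=|\xi|$,

$$\begin{aligned}
\langle\xi,\dot Z\rangle&=\kappa_1\langle p,\hat Fp\rangle+\kappa_2Z_2\langle e_2,\hat Fe_2\rangle+\langle\kappa_1p+\kappa_2e_2,Gp\rangle\\
&\le-a\langle\xi,Z\rangle+\eta|\xi||Z|=\langle\xi,(-a+\eta e^{\mathrm i\phi})Z\rangle .
\end{aligned}$$

For $\phi\ge\phi_0$, the point $-a+\eta e^{\mathrm i\phi}$ lies in $K$, so (13) holds.

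On the remaining sector of $C(Z)$, where $\phi\le\phi_0$, the right side of (13) is linear in $\xi$ by (12). We have proved (13) on both edges of this sector, so it holds throughout.

*3) Integration.* For constant $\zeta\in K$ and $s>0$, (11) gives

$$V(Z)\ge\int_0^s|\operatorname{Im}(e^{\zeta\tau}Z)|\,d\tau+V(e^{\zeta s}Z).$$

Letting $s\to0$ yields $Z_2+\langle\xi,\zeta Z\rangle\le0$ for every subgradient $\xi$ at $Z$.

For almost every $t$, $\frac{d}{dt}V(Z)=\langle\xi,\dot Z\rangle$ for every such $\xi$, because $V(Z(\cdot))-\langle\xi,Z(\cdot)\rangle$ has a minimum at $t$. Steps 1 and 2 therefore give $\frac d{dt}V(Z)\le-Z_2$. Integrating and using $V\ge0$ proves the claim. $\blacksquare$

### B. The predictor

In Proposition 3, the nearest multiple of $\hat p$ depends on the pair. We next show that one weight serves for all pairs.

*Proposition 4:* Suppose that (A1) holds in a quadratic norm, and let

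$$\lambda(t)=e^{at}\operatorname{Re}z_*(t),\qquad\nu(t)=c\int_0^\infty e^{-as}\lambda(t+s)\,ds. \tag{14}$$

Then (6) satisfies $E(f,P)\le\Gamma_2$. The same bound holds for all $\|x_0\|\le1/c$.

*Proof:* Let $(p,\hat p)$ be admissible and let $\theta\in(0,1)$. The planar pair $(z_*,e^{-at})$ is admissible. With block-diagonal matrices, so is the pair

$$\big(\sqrt{1-\theta}\,z_*,\ \sqrt\theta\,p\big),\qquad\big(\sqrt{1-\theta}\,e^{-at},\ \sqrt\theta\,\hat p\big).$$

The projection of the first vector onto the second has coefficient

$$\lambda_\theta(t)=\frac{(1-\theta)e^{-at}\operatorname{Re}z_*+\theta\langle p,\hat p\rangle}{(1-\theta)e^{-2at}+\theta\|\hat p\|^2}.$$

By concavity of the square root, the corresponding distance satisfies

$$\sqrt{(1-\theta)|z_*-\lambda_\theta e^{-at}|^2+\theta\|p-\lambda_\theta\hat p\|^2}\ \ge\ (1-\theta)|\operatorname{Im}z_*|+\theta\|p-\lambda_\theta\hat p\|.$$

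The left side has integral at most $\Gamma_2$ by Proposition 3, while $\int_0^\infty|\operatorname{Im}z_*|=\Gamma_2$. Hence $\int_0^\infty\|p-\lambda_\theta\hat p\|\le\Gamma_2$. As $\theta\to0$, $\lambda_\theta\to\lambda$ pointwise, and Fatou's lemma gives

$$\int_0^\infty\|p(\tau)-\lambda(\tau)\hat p(\tau)\|\,d\tau\le\Gamma_2. \tag{15}$$

Now fix $t$ and a unit vector $\psi$. For $\tau\le t$, let $p(\tau)=\Phi(t,t-\tau)^\top\psi$ and $\hat p(\tau)=e^{A^\top\tau}\psi$. For $\tau>t$, continue with $F=-cI$ and $\hat F=-aI$. This pair is admissible by (7) and $\delta\le\eta$. By (14),

$$\int_t^\infty(p-\lambda\hat p)\,d\tau=\frac{p(t)-\nu(t)\hat p(t)}{c}.$$

Thus, for $\|x_0\|\le1/c$ and $\|u(\cdot)\|\le1$, the inner product of $\psi$ with (8) is at most the left side of (15). $\blacksquare$

Note that the proof uses $J$ only through (7). Therefore (10) holds with $\Gamma_2$ in place of $\Gamma_*$ for quadratic norms and the weights (14).

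*Proposition 5:* Suppose that $\eta^2\ge a\delta$. Then $z_*(t)=\exp(-ct+\mathrm i\min(\omega t,\pi/2))$ is a maximizer in (11), and $\Gamma_2$ is given by (4). The resulting weight is $\lambda(t)=e^{\delta t}\cos\omega t$ for $t\le\pi/(2\omega)$, and zero afterwards.

*Proof:* The assumption is equivalent to $\omega^2\ge c\delta$, and it implies $\omega>0$. For $\varphi\in[0,\pi/2]$, let

$$k(\varphi)=\int_0^\infty e^{-ct}\sin\big(\min(\varphi+\omega t,\pi/2)\big)\,dt.$$

Then $k'\ge0$ and $\omega k'=ck-\sin\varphi$. Hence $\delta k'\le\omega k$, that is, $0\le\arg(k+\mathrm ik')\le\phi_0$.

For a path in (11), let $\varphi(t)\in[0,\pi/2]$ be its angle with the real axis. Since $|\dot\varphi|\le|\operatorname{Im}\zeta|$ and $K$ is symmetric, (12) gives, almost everywhere,

$$\frac d{dt}\big(|z|k(\varphi)\big)\le|z|\big(k\operatorname{Re}\zeta+k'|\operatorname{Im}\zeta|\big)\le|z|(-ck+\omega k')=-|\operatorname{Im}z|.$$

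So $\Gamma_2\le k(0)$, and the stated path attains this value. Finally, $k(0)=\frac\omega c\int_0^{\pi/(2\omega)}e^{-ct}\cos\omega t\,dt$, which equals (4). $\blacksquare$

## V. Lower bound for quadratic norms

We first construct two linear systems whose responses differ by almost $2\Gamma_2$. We then place exponentially many copies of them in one nonlinear system, in a pattern that no low-degree polynomial can follow.

*Proposition 6:* For every $\epsilon>0$, there are $T,\gamma>0$, matrices $A_0,G_+,G_-\in\mathbb R^{n_0\times n_0}$, a unit vector $\psi$, a vector $y^0$ with $\|y^0\|\le1/a$, and an input with $\|u_0(\cdot)\|\le1$, such that

$$\mu(A_0)\le-a-\gamma,\qquad\|G_\pm\|\le\eta-\gamma,\qquad\mu(G_\pm)\le\delta, \tag{16}$$

and the solutions of $\dot y_\pm=(A_0+G_\pm)y_\pm+u_0$, $y_\pm(0)=y^0$, satisfy

$$\langle\psi,y_+(T)-y_-(T)\rangle>2(\Gamma_2-\epsilon). \tag{17}$$

If $a=c$, then $u_0$ can be taken constant.

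*Proof:* It suffices to obtain (16) with $\gamma=0$. Replacing $A_0$ by $A_0-\gamma I$ and $G_\pm$ by $(1-\gamma/\eta)G_\pm$ then preserves (17) for small $\gamma$.

If $a=c$, work in $\mathbb C$ with $A_0=-c$, $G_\pm=\pm\mathrm i\eta$, $y^0=1/c$, $u_0\equiv1$, $\psi=\mathrm i$, and $T=\pi/(2\eta)$. By Proposition 5, $\operatorname{Im}y_\pm(T)=\pm\Gamma_2$.

In general, let $\zeta(\cdot)$ generate $z_*$, and choose $T$ with $\int_0^T|\operatorname{Im}z_*|>\Gamma_2-\epsilon$. Consider the real Hilbert space of complex-valued, $2T$-periodic functions that are square-integrable over a period. Let $U(t)$ be the right shift by $t$. Let $M_+$ and $M_-$ be multiplication by $a+\zeta(s)$ and $a+\overline{\zeta(s)}$ on $[0,2T)$. These operators have norm at most $\eta$ and logarithmic norm at most $\delta$.

For $0<h<T$, let $\psi_h=h^{-1/2}\mathbf 1_{[0,h]}$. On $[0,T]$, the equations

$$p_\pm(t)=e^{-at}U(t)\psi_h+\int_0^te^{-a(t-\tau)}U(t-\tau)M_\pm p_\pm(\tau)\,d\tau \tag{18}$$

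have the solutions $p_+(t)(s+t)=h^{-1/2}z_*(s+t)/z_*(s)$ for $s\in[0,h]$, zero elsewhere in the period, and $p_-=\overline{p_+}$. Thus, for small $h$,

$$\int_0^T\|p_+-p_-\|\,dt>2(\Gamma_2-\epsilon). \tag{19}$$

Let $\Pi$ be the orthogonal projection onto the trigonometric polynomials of degree at most $N$. On its range, define

$$A_0^\top=-aI-\frac{d}{ds},\qquad G_\pm^\top=\Pi M_\pm,\qquad \psi=\frac{\Pi\psi_h}{\|\Pi\psi_h\|}.$$

Since $d/ds$ is skew-symmetric, (16) holds with $\gamma=0$.

The functions $p^N_\pm(t)=e^{(A_0+G_\pm)^\top t}\psi$ solve (18) with $\Pi M_\pm$ and $\psi$ in place of $M_\pm$ and $\psi_h$. Expand both equations by successive substitution. The $k$th terms are bounded by $(\eta t)^k/k!$, and they converge as $N\to\infty$ because $\Pi\to I$ strongly. By dominated convergence, (19) holds for $p_\pm^N$ when $N$ is large.

Take $y^0=0$, and let $u_0(T-t)$ be the unit vector along $p^N_+(t)-p^N_-(t)$, or zero where this difference vanishes. Then the left side of (17) equals $\int_0^T\|p_+^N-p_-^N\|\,dt$. $\blacksquare$

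*Proposition 7:* For every $\epsilon>0$ there is an integer $N$ with the following property. For every $D\ge1$, there is a smooth $f$ on $\mathbb R^{N(D+1)}$ satisfying (A1) in the Euclidean norm such that $E(f,P)\ge\Gamma_2-\epsilon$ for all $P$ of degree at most $D$. If $a=c$, only constant inputs are needed.

*Proof:* Take the objects of Proposition 6 for $\epsilon/2$. Fix $\theta\in(0,1)$ with $5\theta\eta\le\gamma$ and $\theta\eta/c\le\epsilon/2$.

*1) Cutoffs.* Since $\int dr/r$ diverges at $0$ and at $\infty$, there are $0<r_0<R$ and smooth functions $\chi_1,\chi_2:[0,\infty)\to[0,1]$ with $|r\chi_k'(r)|\le\theta$ such that

- $\chi_1=0$ on $[0,r_0]$ and $\chi_1=1$ on $[\theta,\infty)$;
- $\chi_2=1$ on $[0,1/c]$ and $\chi_2=0$ on $[R,\infty)$.

Put $\vartheta=\theta r_0^2/(2R^2)$. Since $R\ge1/c$, we have $\vartheta\le cr_0$.

*2) Directions and signs.* There are $M=\lfloor e^{m\vartheta^2/4}\rfloor$ unit vectors $s_j\in\mathbb R^m$ with $|\langle s_j,s_l\rangle|\le\vartheta$ for $j\ne l$. Indeed, by Hoeffding's inequality, independent uniform vectors in $\{\pm m^{-1/2}\}^m$ fail this requirement with probability at most $M(M-1)e^{-m\vartheta^2/2}<1$.

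Let $m=N_1(D+1)$, where the integer $N_1$ satisfies $e^{N_1\vartheta^2/4}\ge2e(N_1+1)$. The polynomials on $\mathbb R^m$ of degree at most $D+1$ form a space of dimension

$$\binom{m+D+1}{D+1}\le\big(e(N_1+1)\big)^{D+1}<M.$$

Hence there is a nonzero vector $(\kappa_j)$ with $\sum_j\kappa_jQ(s_j)=0$ for every such polynomial $Q$. Let $\sigma_j\in\{\pm1\}$ be the sign of $\kappa_j$, chosen arbitrarily if $\kappa_j=0$. Then every such $Q$ satisfies

$$\sigma_jQ(s_j)\le0\quad\text{for some }j. \tag{20}$$

*3) The system.* Let the state be a matrix $x\in\mathbb R^{n_0\times m}$ with the Frobenius norm, so that $N=n_0N_1$. Define

$$g_\pm(y)=\chi_1(\|y\|)G_\pm y,\qquad g(x)=\sum_{j=1}^Mg_{\sigma_j}(xs_j)\,s_j^\top,\qquad f(x)=A_0x+\chi_2(\|x\|)g(x).$$

The linearization at zero is $x\mapsto A_0x$. The Jacobian $g_\pm'$ differs from $\chi_1G_\pm$ by a matrix of norm at most $\theta\eta$.

Let $\|x\|\le R$, and let $\mathcal I=\{j:\|xs_j\|\ge r_0\}$ have $k$ elements. The Gram matrix of $(s_j)_{j\in\mathcal I}$ has norm at most $1+k\vartheta$. Thus

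$$kr_0^2\le\sum_{j\in\mathcal I}\|xs_j\|^2\le(1+k\vartheta)R^2\le R^2+kr_0^2/2,$$

which gives $k\vartheta\le\theta$. So the linear map $S:x'\mapsto(x's_j)_{j\in\mathcal I}$ satisfies $\|S\|^2\le1+\theta$.

Only the terms with $j\in\mathcal I$ contribute to $g$ near $x$. Therefore

$$g_x(x)=S^\top\operatorname{diag}\big(g'_{\sigma_j}(xs_j)\big)_{j\in\mathcal I}\,S,\qquad\|g(x)\|\le2\eta\|x\|.$$

The derivative of $\chi_2$ contributes a term of norm at most $2\theta\eta$ to $f_x$. By (16),

$$\begin{aligned}
\|f_x-A\|&\le(1+\theta)(\eta-\gamma+\theta\eta)+2\theta\eta\le\eta,\\
\mu(f_x)&\le-a-\gamma+(1+\theta)(\delta+\theta\eta)+2\theta\eta\le-c.
\end{aligned}$$

For $\|x\|>R$, we have $f_x=A$. Hence (A1) holds everywhere.

*4) The error.* Given $P$ of degree at most $D$, the function

$$Q(s)=\psi^\top P_T(y^0s^\top,u_0s^\top)\,s-\tfrac12\langle\psi,y_+(T)+y_-(T)\rangle$$

is a polynomial of degree at most $D+1$. Choose $j$ as in (20), and apply $x_0=y^0s_j^\top$ and $u=u_0s_j^\top$.

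Put $\tilde x=y_{\sigma_j}s_j^\top$. By (16), $\|y_\pm\|\le1/c$. Hence $\chi_2(\|\tilde x\|)=1$, and $\|\tilde xs_l\|\le\vartheta/c\le r_0$ for $l\ne j$. So $\tilde x$ solves (5) up to the residual $(1-\chi_1(\|y_{\sigma_j}\|))G_{\sigma_j}y_{\sigma_j}s_j^\top$, whose norm is at most $\theta\eta$. It follows that $\|x(T)-\tilde x(T)\|\le\epsilon/2$.

On the other hand, (17) and (20) give

$$\sigma_j\psi^\top\big(\tilde x(T)-P_T(x_0,u)\big)s_j=\tfrac12\langle\psi,y_+(T)-y_-(T)\rangle-\sigma_jQ(s_j)>\Gamma_2-\epsilon/2.$$

Therefore $\|x(T)-P_T(x_0,u)\|>\Gamma_2-\epsilon$. $\blacksquare$

Propositions 1, 2, 4, and 7 together give the main result.

*Corollary 2:* Fix $a,c,\eta$ as in (A1), and fix $D\ge1$. The quantity

$$\sup_f\ \inf_{\deg P\le D}E(f,P),$$

with the supremum taken over systems of all dimensions that satisfy (A1), equals $\Gamma_*$ if all norms are allowed and $\Gamma_2$ if only quadratic norms are allowed. In both cases, this value is guaranteed by a linear predictor (6) whose weights depend only on $a,c,\eta$.

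## VI. Examples

### A. The linearization is not the optimal predictor

Let $a=c$, and consider on $\mathbb C$

$$f(z)=-(c+\gamma)z+\mathrm i(\eta-\gamma)\chi_1(|z|)z,$$

with $\chi_1$ as in Proposition 7 and $\theta\eta\le\gamma<\eta$. This system satisfies (A1). Apply $x_0=1/c$ and $u\equiv1$, and let $\gamma\to0$. The response of the linearization tends to the constant $1/c$, while the true response tends to

$$\frac1c+\frac{\mathrm i\eta}{c}\int_0^te^{(-c+\mathrm i\eta)s}ds.$$

At $t=\pi/\eta$, the limiting error is

$$\frac{\eta\,(1+e^{-\pi c/\eta})}{c\sqrt{c^2+\eta^2}}.$$

By the Cauchy–Schwarz inequality applied to the numerator of (4), this exceeds $\Gamma_2$. The ratio of the two tends to $2$ as $\eta/c\to\infty$. Thus, for $a=c$, no analysis of the unweighted linearization can reach $\Gamma_2$.

### B. A second-order system with a scalar reference

The upper bounds use (A1) only on the segments from the equilibrium to $x(t)$. If (A1) holds only on a convex set containing the equilibrium, they remain valid while the state stays in that set.

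The first example of [2] uses the Euclidean norm, $\eta_v=0$, and

$$f_x=\begin{bmatrix}-0.5\cos x_1&1\\-\cos x_1&-1.5\end{bmatrix},\qquad|x_1|\le\pi/4,$$

in uncentered coordinates. At the equilibria with $x_1=0$ and $x_1=\pi/4$, we have $c\approx0.335$ and $\eta\approx0.327$, and (4) applies.

| Equilibrium | $a$ | $\Gamma_0$ | $\Gamma_*$ | $\Gamma_2$ |
|---|---|---|---|---|
| $x_1=0$ | 0.500 | 1.95 | 1.72 | 1.66 |
| $x_1=\pi/4$ | 0.335 | 2.92 | 1.87 | 1.78 |

At the commanded equilibrium $x_1=\pi/4$, the error bound decreases by about 39%. At each prediction time, (6) is affine in $v$ and the error radius is affine in $\|v\|$, which is the structure that [2] converts into linear inequalities. We have not re-derived the inter-sample and convergence results of [2] for the weighted predictors.

## VII. Conclusion

This note determined the optimal dimension-free error bounds for linear prediction under the logarithmic-norm assumptions of [2], for arbitrary norms and for quadratic norms. Both are achieved by weighting the response of the linearization with scalar functions of time. Polynomial predictors of any fixed degree do no better in the worst case, even when fitted to the plant.

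The optimal constants for a fixed dimension, or for a particular non-quadratic norm, were not determined. For quadratic norms, we also left open the sharpness of the $\eta_v$ term and, when $a>c$, the optimal constant for constant inputs alone.
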